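\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Sharp Oracle Inequalities for Shrinkage in the Diagonal Multivariate Natural Exponential Families}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimation of the means of $n$ independent vectors in $\bR^p$ whose coordinate variances are known quadratic functions of the coordinate means. Siapoutis, Richards, and Sriperumbudur proposed shrinking each vector, with its own weight, toward a common location, with all parameters chosen by minimizing an unbiased risk estimate. Their rates deteriorate with the dimension and, for the diagonal exponential families, require $p=o(n^{1/2})$ at best. We prove that the expected loss of this estimator exceeds that of the best rule in hindsight by at most $C(\sigma^2/n+\kappa/p)$. Here $C$ is an absolute constant, and $\sigma^2$ and $\kappa$ are explicit in terms of four moments. There is no condition on $n$, $p$, or the configuration of the means. For normal vectors with any common correlation matrix $\Sigma$, the resulting rate $1/n+\|\Sigma\|/p$ is minimax among all estimators. We also show that the earlier theorem needs a correction: either the dependence between coordinates must be limited, or the weights must be ordered. For ordered weights we obtain the rate $n^{-1/2}$, for every $p$ and under arbitrary dependence.
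\end{abstract}

\section{Introduction}

Since the work of \citet{stein} and \citet{js}, it has been understood that many means are best estimated jointly. One way to decide how much to shrink, and toward what, is to minimize an unbiased estimate of the risk. \citet{xkb12,xkb16} proved that this method is asymptotically optimal for heteroscedastic scalar observations, first in the normal case and then for quadratic variance functions.

\citet{srs}, referred to below as SRS, carried the method to $n$ vectors in $\bR^p$, with particular attention to the diagonal families of \citet{barlev}. Their estimator has a free weight $b_i\in[0,1]$ for each vector and a common location $\mu\in\bR^p$. Their main results, Theorems 3.2 and 3.3, concern its \emph{regret}, the excess of its loss over the smallest loss in the class. The stated rate is $n^{-1/4}p^{3/4}\log n$ for the normal, gamma, and negative multinomial families, and $n^{-1/6}p^{1/3}$ for the Poisson and multinomial families.

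In this paper we show that a large dimension helps this estimator. Theorem \ref{thm:oracle} bounds its expected regret by $C(\sigma^2/n+\kappa/p)$ for all $n$, $p$, and means, assuming only finite fourth moments. For weakly dependent coordinates this is
\[
O(1/n+1/p),
\]
with no logarithmic factor and no relation between $n$ and $p$. Theorem \ref{thm:lower} shows that no estimator has a better rate in the normal family.

The term in $1/p$ is absent from the bound of SRS. Their proof assumes that the weights are ordered, as they are in \citet{xkb16}, although their class is not so restricted. Remark \ref{rem:counter} gives a counterexample to the unrestricted statement. We therefore also treat ordered weights, for which their argument is valid. In that case we remove the growth condition on $p$ and improve both of the above rates to $n^{-1/2}$.

Several earlier results are related to ours. For one normal vector with identity covariance and a fixed location, the remainder $1/p$ is the classical oracle inequality for the James--Stein estimator; see \citet{candes}. The effective dimension $\tr\Sigma/\|\Sigma\|$ goes back to \citet{bock}. \citet{kwon} proves asymptotic optimality of unbiased risk minimization for multivariate normal means with known covariances. \citet{ghosh} obtain rates faster than $n^{-1/2}$ for scalar normal means, and point out that uniform approximation of the loss does not yield such rates. \citet{bfm} estimate many mean vectors by convex aggregation and approach a different oracle as the effective dimension grows. The difficulty particular to our problem is that $n+p$ parameters are fitted jointly by a nonconvex criterion, which may have many distant near-minimizers. We handle this with one step of the mean shift iteration \citep{fh} and a self-normalized maximal inequality.

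Section \ref{sec:model} fixes the notation, and Section \ref{sec:location} contains the main results. Section \ref{sec:other} deals with the grand mean and with ordered weights. In Section \ref{sec:nef} we evaluate the bounds for the diagonal families. The longer proofs are in the appendices.

\section{The model and the diagonal families}\label{sec:model}

Let $Y_1,\ldots,Y_n\in\bR^p$ be independent, with finite fourth moments, means $\theta_i$, and covariance matrices $\Sigma_i$. As in SRS, suppose that
\[
\Var(Y_{ij})=V(\theta_{ij})/\tau_{ij}>0,\qquad V(t)=\nu_0+\nu_1t+\nu_2t^2,
\]
where $V$ and $\tau_{ij}\ge1$ are known and $\tau_{ij}+\nu_2\neq0$. The off-diagonal entries of $\Sigma_i$ are unknown. Put
\[
\eps_i=Y_i-\theta_i,\qquad s_i=\tr\Sigma_i,\qquad S_i=\sum_{j=1}^p\frac{V(Y_{ij})}{\tau_{ij}+\nu_2}.
\]
Since $EV(Y_{ij})=V(\theta_{ij})+\nu_2\Var(Y_{ij})$, we have $ES_i=s_i$. Hence
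\[
\zeta_i=\|\eps_i\|^2-s_i\qquad\text{and}\qquad\xi_i=S_i-s_i
\]
have mean zero. Here $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The letters $C$ and $c$ denote positive constants, absolute unless we say otherwise.

We say that $Y_i$ belongs to a \emph{diagonal natural exponential family} if its law lies in a natural exponential family whose cumulant function $k$ satisfies
\begin{equation}\label{eq:diag}
\partial_j^2k=V(\partial_jk)/\tau_{ij},\qquad j=1,\ldots,p,
\end{equation}
on the open natural parameter set. This covers the multivariate normal, Poisson, gamma, multinomial, and negative multinomial families. We use the scalings of SRS: normal coordinates have variance one, and in the last two families the counts are divided by their index $N_i=\tau_{ij}$. Property \eqref{eq:diag} is used only in Section \ref{sec:nef}.

For later comparison, the assumptions of SRS are:
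\begin{itemize}
\item[(A)] $\sum_{i,j}\Var(Y_{ij})=O(np)$;
\item[(B)] $\sum_{i,j}\theta_{ij}^2\Var(Y_{ij})=O(np)$;
\item[(C)] $\sum_{i,j}\Var(Y_{ij}^2)=O(np)$;
\item[(D)] $\sup_{i,j}|\tau_{ij}/(\tau_{ij}+\nu_2)|<\infty$;
\item[(E)] $n^{-1}E\max_{i,j}Y_{ij}^2=O(n^{-\alpha_1}p^{\alpha_2})$, where $n^{-\alpha_1}p^{\alpha_2}\to0$.
\end{itemize}
Their general rate is $n^{-1/2}+n^{-\alpha_1/2}p^{\alpha_2/2}$. None of (A)--(E) is assumed in the next section.

\section{Shrinkage estimation toward a fitted location}\label{sec:location}

For $(b,\mu)\in\Lambda_\infty=[0,1]^n\times\bR^p$, estimate $\theta_i$ by $(1-b_i)Y_i+b_i\mu$. The loss, the risk, and the unbiased risk estimate are
\begin{align*}
\ell_{b,\mu}&=\frac1{np}\sum_i\|(1-b_i)\eps_i-b_i(\theta_i-\mu)\|^2,\\
R_{b,\mu}&=\frac1{np}\sum_i\big[(1-b_i)^2s_i+b_i^2\|\theta_i-\mu\|^2\big],\\
\hat R_{b,\mu}&=\frac1{np}\sum_i\big[b_i^2\|Y_i-\mu\|^2+(1-2b_i)S_i\big].
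\end{align*}
Let $\ell_*$ and $R_*$ be the infima of $\ell$ and $R$ over $\Lambda_\infty$. The estimator of SRS uses a measurable minimizer $(\hat b^*,\hat\mu^*)$ of $\hat R$ over
\[
\Lambda=\{(b,\mu)\in\Lambda_\infty:\ \max_j|\mu_j|\le\max_{i,j}|Y_{ij}|\}.
\]
For $b\ne0$, the location that minimizes $\hat R$ is $\hat\mu_b=\sum_ib_i^2Y_i/\|b\|^2$, a convex combination of the data. Thus $(\hat b^*,\hat\mu^*)$ also minimizes $\hat R$ over $\Lambda_\infty$.

Our bounds involve the moments
\[
\lambda_i=\sup_{\|u\|=1}\big(E\ip{\eps_i}{u}^4\big)^{1/2},\qquad
\omega_i=\frac{E\zeta_i^2+E\xi_i^2}{s_i},
\]
through
\begin{equation}\label{eq:rho}
\sigma^2=\max_i\frac{s_i}p,\qquad
\kappa=\Big(\frac1n\sum_i\lambda_i^2\Big)^{1/2}+\frac1n\sum_i\omega_i,\qquad
\rho=\frac{\sigma^2}n+\frac\kappa p .
\end{equation}
For example, $\sigma^2$ and $\kappa$ are bounded if the coordinates are independent with bounded fourth moments, (D) holds, and $\min_is_i/p$ is bounded away from zero. For normal vectors, $\lambda_i=\sqrt3\,\|\Sigma_i\|$ and $\omega_i=2\tr\Sigma_i^2/s_i\le2\|\Sigma_i\|$.

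The first theorem compares $\hat R$, $\ell$, and $R$ on all of $\Lambda_\infty$. The error is smallest where the risk is close to its infimum.

\begin{theorem}\label{thm:local}
For all $n,p\ge1$ there is a random variable $\Delta\ge0$ with $E\Delta\le C\rho$ such that, simultaneously for all $(b,\mu)\in\Lambda_\infty$,
\[
|\hat R_{b,\mu}-R_{b,\mu}|+|\ell_{b,\mu}-R_{b,\mu}|\le\Delta+\sqrt{\Delta\,(R_{b,\mu}-R_*)} .
\]
\end{theorem}

It leads to our main result.

\begin{theorem}\label{thm:oracle}
For all $n,p\ge1$ and all means,
\[
E\big(\ell_{\hat b^*,\hat\mu^*}-\ell_*\big)+E\big|\hat R_{\hat b^*,\hat\mu^*}-\ell_{\hat b^*,\hat\mu^*}\big|
\le C\Big(\frac{\sigma^2}n+\frac\kappa p\Big).
\]
In particular, the risk of the estimator exceeds that of any rule $(1-\hat b_i)Y_i+\hat b_i\hat\mu$, with data-dependent $(\hat b,\hat\mu)\in\Lambda_\infty$, by at most $C\rho$.
\end{theorem}

To state the lower bounds, let $\ell(\hat\theta)=(np)^{-1}\sum_i\|\hat\theta_i-\theta_i\|^2$. For a set $\mathcal T$ of mean arrays, define
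\[
\mathfrak M(\mathcal T)=\inf_{\hat\theta}\sup_{\theta\in\mathcal T}E\Big[\ell(\hat\theta)-\min_\Lambda\ell_{b,\mu}\Big],
\]
where the infimum is over all estimators. Let $\mathcal T_K=\{\theta:\sum_{i,j}\theta_{ij}^4\le Knp\}$.

\begin{theorem}\label{thm:lower}
Let $Y_i\sim N(\theta_i,\Sigma_i)$, where the $\Sigma_i$ are known nonsingular correlation matrices. There are absolute constants $c,K>0$ such that
\begin{align}
\mathfrak M(\bR^{n\times p})&\ge c\Big(\frac1n+\frac1{np}\sum_i\|\Sigma_i\|\Big),\label{eq:low1}\\
\mathfrak M(\mathcal T_K)&\ge c\Big(\frac1n+\frac1{np^2}\sum_i\tr\Sigma_i^2\Big)\ge c\Big(\frac1n+\frac1p\Big).\label{eq:low2}
\end{align}
\end{theorem}

Theorems \ref{thm:local} and \ref{thm:oracle} are proved after two remarks. Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}.

\begin{remark}
If $\Sigma_i=\Sigma$ for all $i$, then Theorems \ref{thm:oracle} and \ref{thm:lower} give
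\[
\mathfrak M(\bR^{n\times p})\asymp\frac1n+\frac{\|\Sigma\|}p
\]
with absolute constants. The estimator attains this rate without knowing the correlations. When $\|\Sigma\|$ is bounded, the rate $1/n+1/p$ is also minimax on $\mathcal T_K$, the class of normal means considered by SRS. Finally, $\|\Sigma_i\|^2\le\tr\Sigma_i^2$ and $\|\Sigma_i\|\le p$. So, as $n\to\infty$, the regret can be made to vanish uniformly on $\mathcal T_K$ if and only if $(np)^{-1}\sum_i\|\Sigma_i\|\to0$.
\end{remark}

\begin{remark}\label{rem:counter}
Assumptions (A)--(E) alone do not imply optimality over $\Lambda$. Let $Y_i$ be normal with $\theta_i=0$ and $\Sigma_i=(I+\mathbf 1\mathbf 1^\top)/2$, and let $p\to\infty$ with $p/n\to0$. Then (A)--(D) hold, and so does (E), because $E\max Y_{ij}^2\le\sqrt{3np}$. The choice $b_i\equiv1$, $\mu=0$ has zero loss. On the other hand, $\hat b_i^*=\min(1,p/\|Y_i-\hat\mu^*\|^2)$, so the estimator moves $Y_i$ by at most $\sqrt p$. Its risk is therefore at least
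\[
E\big(\|Y_1\|/\sqrt p-1\big)_+^2\longrightarrow E\Big(\sqrt{(1+\chi_1^2)/2}-1\Big)_+^2>0 .
\]
Thus Theorem 3.3 of SRS, and with it their Theorem 3.2, fails for unrestricted weights.
\end{remark}

We now introduce the quantities used in the proofs. For $\mu\in\bR^p$, let
\[
D_i=s_i+\|\theta_i-\mu\|^2,\quad \beta_i=\frac{s_i}{D_i},\quad B=\sum_i\beta_i^2,\quad
\mu^+=\frac1B\sum_i\beta_i^2\theta_i,\quad g_i=\ip{\eps_i}{\theta_i-\mu}.
\]
All of these are functions of $\mu$. The vector $\beta$ minimizes the risk for the location $\mu$, and $\mu^+$ minimizes the risk for the weights $\beta$. Set
\begin{align*}
T_1&=\sup_{\|u\|=1}\sum_i\ip{\eps_i}u^2,&
T_3&=\max_{q=0,1,2}\sup_\mu\Big(\Big|\sum_i\beta_i^q\zeta_i\Big|+\Big|\sum_i\beta_i^q\xi_i\Big|\Big),\\
T_2&=\sup_\mu\sum_i\frac{\zeta_i^2+\xi_i^2+g_i^2}{D_i},&
T_4&=\max_{q=1,2}\sup_\mu\Big|\sum_i\beta_i^q\ip{\eps_i}{\theta_i-\mu^+}\Big|.
\end{align*}
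Note that $\|\sum_ix_i\eps_i\|^2\le T_1\|x\|^2$ for all $x\in\bR^n$.

\begin{lemma}\label{lem:T}
$E(T_1+T_2+T_3+T_4)\le Cnp\rho$.
\end{lemma}

This lemma is the technical core of the paper and is proved in Appendix \ref{app:T}.

\begin{proof}[Proof of Theorem \ref{thm:local}]
Fix $(b,\mu)$ and put $\mathcal D=\sum_iD_i(b_i-\beta_i)^2$. Completing the square, first in the weights and then in the location, gives
\begin{equation}\label{eq:squares}
np(R_{b,\mu}-R_{\beta,\mu})=\mathcal D,\qquad np(R_{\beta,\mu}-R_{\beta,\mu^+})=B\|\mu-\mu^+\|^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:excess}
\mathcal D+B\|\mu-\mu^+\|^2\le np(R_{b,\mu}-R_*).
\end{equation}
Direct expansion shows that
\begin{equation}\label{eq:expand}
\begin{aligned}
np(\ell_{b,\mu}-R_{b,\mu})&=\sum_i\big[(1-b_i)^2\zeta_i-2b_i(1-b_i)g_i\big],\\
np(\hat R_{b,\mu}-R_{b,\mu})&=\sum_i\big[b_i^2\zeta_i+(1-2b_i)\xi_i+2b_i^2g_i\big].
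\end{aligned}
\end{equation}
By the Cauchy--Schwarz inequality, replacing $b$ by $\beta$ changes either right-hand side by at most
\begin{equation}\label{eq:replace}
C\sum_i|b_i-\beta_i|\big(|\zeta_i|+|\xi_i|+|g_i|\big)\le C\sqrt{\mathcal DT_2}.
\end{equation}
After this replacement, the terms in $\zeta_i$ and $\xi_i$ contribute at most $CT_3$. For the remaining terms we have, with $q=1,2$,
\[
\Big|\sum_i\beta_i^qg_i\Big|\le T_4+\Big|\Big\langle\sum_i\beta_i^q\eps_i,\ \mu^+-\mu\Big\rangle\Big|
\le T_4+\sqrt{T_1B}\,\|\mu-\mu^+\| .
\]
By \eqref{eq:excess}, the asserted inequality holds with $\Delta=C(T_1+T_2+T_3+T_4)/(np)$. Lemma \ref{lem:T} bounds $E\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Write $e=R_{b,\mu}-R_*$. By Theorem \ref{thm:local}, both $\ell_{b,\mu}-R_*$ and $\hat R_{b,\mu}-R_*$ lie between $(e-3\Delta)/2$ and $3(e+\Delta)/2$. Hence $\ell_*\ge R_*-3\Delta/2$. Letting $e\to0$ shows that $\min\hat R\le R_*+3\Delta/2$. Therefore $e\le6\Delta$ at $(\hat b^*,\hat\mu^*)$. At that point $\ell-\ell_*\le12\Delta$ and $|\hat R-\ell|\le(1+\sqrt6)\Delta$. Take expectations.
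\end{proof}

\section{Shrinkage toward the grand mean and with ordered weights}\label{sec:other}

The second estimator of SRS uses the location $\bar Y=n^{-1}\sum_iY_i$. Its weights $\bar b$ minimize $\hat R_{b,\bar Y}+2(n^2p)^{-1}\sum_ib_iS_i$ over $[0,1]^n$.

\begin{theorem}\label{thm:grand}
For all $n,p\ge1$ and all means, $E\big(\ell_{\bar b,\bar Y}-\min_{b\in[0,1]^n}\ell_{b,\bar Y}\big)\le C\rho$.
\end{theorem}

Under strong dependence, Theorem \ref{thm:lower} forces a restriction of the class. Let $\Psi=\{b:1\ge b_1\ge\cdots\ge b_n\ge0\}$, where the order of the observations is fixed in advance. Let $(\tilde b,\tilde\mu)$ minimize $\hat R$ over $\Psi_0\times\bR^p$, where $\Psi_0$ is any fixed nonempty closed subset of $\Psi$. Put $\vartheta_t=\big((np)^{-1}\sum_{i,j}|\theta_{ij}|^t\big)^{1/t}$.

\begin{theorem}\label{thm:ordered}
Assume \textup{(A)--(D)}, and let $p$ depend on $n$ in any way. Then, with $t=4$,
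\begin{equation}\label{eq:ordered}
E\Big(\ell_{\tilde b,\tilde\mu}-\inf_{\Psi_0\times\bR^p}\ell_{b,\mu}\Big)=O\big(n^{-1/2}(1+\vartheta_t)\big).
\end{equation}
The same holds for any fixed $t>2$ such that $\sum_{i,j}E|\eps_{ij}|^r=O(np)$, where $1/r+1/t=1/2$.
\end{theorem}

\begin{remark}
Since $\vartheta_4^2\le E\max Y_{ij}^2$, the bound \eqref{eq:ordered} is never worse than the rate of SRS. Under the moment conditions of their Proposition 5.2, it is $O(n^{-1/2})$ in all five families, for every $p$. Indeed, those conditions give $\vartheta_4=O(1)$ except in the Poisson case. There $\vartheta_3=O(1)$, and we may take $t=3$ because $E\eps_{ij}^6=\theta_{ij}+25\theta_{ij}^2+15\theta_{ij}^3$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:grand}]
Relations \eqref{eq:squares}, \eqref{eq:expand}, and \eqref{eq:replace} hold for every $\mu$, so we may take $\mu=\bar Y$. They show that $np(\ell_{b,\bar Y}-\ell_{\beta,\bar Y})$ and $np(\hat R_{b,\bar Y}-\hat R_{\beta,\bar Y})$ both lie between $\mathcal D/2-CT_2$ and $2\mathcal D+CT_2$. Let $A=n^{-1}\sum_i|S_i|$. Comparing the criterion at $\bar b$ and at $\beta$ gives $\mathcal D\le C(T_2+A)$ at $b=\bar b$. The regret is therefore at most $C(T_2+A)/(np)$. Now use Lemma \ref{lem:T} and $E|S_i|\le s_i+\sqrt{s_i\omega_i}\le2s_i+\omega_i$.
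\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ordered}]
Constants may depend on $V$, on $t$, and on the bounds in the hypotheses. We have $\Var(Y_{ij})\le C(1+\theta_{ij}^2)$ and $\Var(\eps_{ij}^2)\le2\Var(Y_{ij}^2)+8\theta_{ij}^2\Var(Y_{ij})$. Hence (A)--(C) imply $\sum_{i,j}E\eps_{ij}^4=O(np)$ and $\sum_is_i^2=O(np^2)$. It is thus enough to prove the second assertion.

Let $H=\sup_{b\in\Psi\setminus\{0\}}\|\sum_ib_i\eps_i\|^2/\|b\|^2$, and set $\hat\mu_0=0$. As a function of $\mu$, $np\,\ell_{b,\mu}$ has Hessian $2\|b\|^2I$, and its gradient at $\hat\mu_b$ is $2\sum_ib_i\eps_i$. So $\ell_{b,\hat\mu_b}-\inf_\mu\ell_{b,\mu}\le H/(np)$, and the regret is at most
\[
2\sup_{b\in\Psi}|\hat R_{b,\hat\mu_b}-\ell_{b,\hat\mu_b}|+H/(np).
\]
By \eqref{eq:expand},
\begin{equation}\label{eq:three}
np(\hat R_{b,\mu}-\ell_{b,\mu})=\sum_i(1-2b_i)(\xi_i-\zeta_i)+2\sum_ib_i\ip{\eps_i}{\theta_i}-2\Big\langle\sum_ib_i\eps_i,\mu\Big\rangle .
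\end{equation}
The first two sums are handled as in \citet{xkb16} and SRS. Since
\[
\xi_i-\zeta_i=\sum_j\Big[-\frac{\tau_{ij}}{\tau_{ij}+\nu_2}(Y_{ij}^2-EY_{ij}^2)+\Big(2\theta_{ij}+\frac{\nu_1}{\tau_{ij}+\nu_2}\Big)\eps_{ij}\Big],
\]
we have $\sum_iE[(\xi_i-\zeta_i)^2+\ip{\eps_i}{\theta_i}^2]=O(np^2)$. Summation by parts and Doob's inequality bound the expected suprema of these two sums by $O(p\sqrt n)$.

For the last term, write $\hat\mu_b=m_b+\sum_ib_i^2\eps_i/\|b\|^2$, where $m_b=\sum_ib_i^2\theta_i/\|b\|^2$. Because $(b_i^2)_i\in\Psi$, the second summand contributes at most $2H$ to \eqref{eq:three}. Let $M_l$ be the largest norm of an initial partial sum of the $\eps_i$ in the block $2^l\le i<2^{l+1}$, $i\le n$. Monotonicity of $b$ gives
\[
\Big\|\sum_ib_i\eps_i\Big\|\le\sum_lb_{2^l}M_l,\qquad\sum_l2^lb_{2^l}^2\le2\|b\|^2.
\]
By the Cauchy--Schwarz and Doob inequalities,
\[
EH\le2\sum_l2^{-l}EM_l^2\le16\sum_is_i/i=O(p\sqrt n).
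\]
Next let $W=\max_l2^{-l/t}M_l$. Since $b_{2^l}\le\min(1,2^{-l/2}\|b\|)$ and $t>2$, we have $\|\sum_ib_i\eps_i\|\le C\|b\|^{2/t}W$. Jensen's inequality gives $\|m_b\|\le\|b\|^{-2/t}n^{1/t}\sqrt p\,\vartheta_t$. The inequalities of Doob and Marcinkiewicz--Zygmund, whose constants in Euclidean space do not depend on the dimension, bound $EM_l^r$ by $C2^{l(r/2-1)}$ times the sum of $E\|\eps_i\|^r$ over the block. As $r/t=r/2-1$, it follows that $EW^r\le C\sum_iE\|\eps_i\|^r=O(np^{r/2})$. Therefore
\[
E\sup_{b\in\Psi\setminus\{0\}}\Big|\Big\langle\sum_ib_i\eps_i,m_b\Big\rangle\Big|=O(n^{1/r+1/t}p\,\vartheta_t)=O(p\sqrt n\,\vartheta_t),
\]
which completes the proof.
\end{proof}

\section{Rates for the diagonal multivariate natural exponential families}\label{sec:nef}

In a diagonal family, $\kappa$ can be bounded in terms of the covariance matrices alone. We use one further condition:
\begin{itemize}
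\item[(V)] $(\nu_1^2-4\nu_0\nu_2)\sum_j\tau_{ij}^{-2}\le C_0s_i$ for all $i$.
\end{itemize}
It holds automatically for the normal and gamma families. For the three discrete families, it says that the average variance of the counts in each vector is at least $1/C_0$. In this section constants may depend on $V$, on $C_0$, on the bound in (D), and on the integer $d$ below.

\begin{proposition}\label{prop:nef}
Let $Y_i$ belong to a diagonal natural exponential family, and assume \textup{(D)} and \textup{(V)}. Then
\[
\omega_i\le C\|\Sigma_i\|,\qquad\lambda_i^2\le Cs_i\|\Sigma_i\|.
\]
Moreover, $\lambda_i\le C\|\Sigma_i\|$ in each of the following cases:
\begin{enumerate}
\item[(i)] $Y_i$ is normal, multinomial, or negative multinomial;
\item[(ii)] $Y_i=\sum_TX_T\mathbf 1_T$, where the $X_T$ are independent Poisson variables indexed by subsets $T\subset\{1,\ldots,p\}$ of size at most $d$;
\item[(iii)] $Y_i$ is gamma, either with independent coordinates or with the density in Proposition 6.1 of SRS, the product of the rate parameters being at least $\max(2,p^2)$.
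\end{enumerate}
\end{proposition}

\begin{proof}
We omit the index $i$. Let $a_j=V'(\theta_j)/\tau_j$. Differentiating \eqref{eq:diag} twice gives the cumulants
\[
\partial_j^2\partial_lk=a_j\Sigma_{jl},\qquad\partial_j^2\partial_l^2k=2(\nu_2/\tau_j)\Sigma_{jl}^2+a_ja_l\Sigma_{jl}.
\]
Put $P_j=\eps_j^2-\Sigma_{jj}-a_j\eps_j$. Since $\Cov(\eps_j^2,\eps_l^2)=\partial_j^2\partial_l^2k+2\Sigma_{jl}^2$, we obtain $EP_j\eps_l=0$ and $EP_jP_l=2(1+\nu_2/\tau_j)\Sigma_{jl}^2$. Also,
\[
\zeta=\ip a\eps+\sum_jP_j,\qquad\xi=\ip a\eps+\sum_j\frac{\nu_2}{\tau_j+\nu_2}P_j .
\]
The identity $(V')^2=\nu_1^2-4\nu_0\nu_2+4\nu_2V$ and (V) give $\|a\|^2\le Cs$. Hence
\[
E\zeta^2+E\xi^2\le2a^\top\Sigma a+C\tr\Sigma^2\le Cs\|\Sigma\|.
\]
For a unit vector $u$, let $x=E\ip\eps u^4$. Then $x\le E[\ip\eps u^2(s+\zeta)]\le s\|\Sigma\|+(xE\zeta^2)^{1/2}$, so $x\le2s\|\Sigma\|+E\zeta^2$. This proves the general bounds.

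In the normal case, $x\le3\|\Sigma\|^2$. In the discrete cases $\tau_j=N$ for all $j$, with $N=1$ for the Poisson family, and (V) gives $N^{-2}\le C_0\|\Sigma\|$. So it suffices to show that $x\le C(\|\Sigma\|^2+N^{-2}\|\Sigma\|)$.

A multinomial $\eps$ is an average of $N$ independent centered vectors of squared norm at most $2$. Thus $x\le3\|\Sigma\|^2+2N^{-2}\|\Sigma\|$. In case (ii), the fourth cumulant of $\ip\eps u$ is $\sum_T(EX_T)\ip u{\mathbf 1_T}^4\le d\,u^\top\Sigma u$, so $x\le3\|\Sigma\|^2+d\|\Sigma\|$.

In the negative multinomial case, the $NY_j$ are conditionally independent Poisson variables with means $Z\theta_j$, where $Z$ is gamma with shape $N$ and rate one. Here $\Sigma=(\operatorname{diag}\theta+\theta\theta^\top)/N$. Writing $N\eps=(NY-Z\theta)+(Z-N)\theta$, we find
\[
N^4x\le8\big(6N^2\max_j\theta_j^2+N\max_j\theta_j+9N^2\|\theta\|^4\big),
\]
which is of the required form.

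In case (iii), let $\alpha=1/\nu_2$ be the shape, let $r_j$ be the rates, and put $r_\star=\prod_jr_j$. Expanding the hypergeometric series in the density shows that the coordinates are conditionally independent gamma variables with shape $\alpha+Z$ and rates $r_j$, where $P(Z=l)=(1-r_\star^{-1})^\alpha(\alpha)_lr_\star^{-l}/l!$. Independent coordinates correspond to $Z=0$. Conditioning on $Z$ gives $x\le C(1+p^2EZ^4)\max_jr_j^{-4}$. Finally, $EZ^4\le C/r_\star$ when $r_\star\ge2$, and $\|\Sigma\|\ge\alpha\max_jr_j^{-2}$.
\end{proof}

Let $\gamma=(n^{-1}\sum_i\|\Sigma_i\|^2)^{1/2}$, and note that $\gamma\le p\sigma^2$. Substitution in \eqref{eq:rho} gives the following.

\begin{corollary}
If every $Y_i$ satisfies the hypotheses of Proposition \ref{prop:nef}, the expected regrets in Theorems \ref{thm:oracle} and \ref{thm:grand} are at most $C(\sigma^2/n+\sigma\sqrt{\gamma/p})$. In cases \textup{(i)--(iii)} they are at most $C(\sigma^2/n+\gamma/p)$.
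\end{corollary}

For bounded $\sigma^2$, both estimators are therefore asymptotically optimal whenever $n\to\infty$ and $\gamma=o(p)$, however fast $p$ grows. In case (ii), for example, $\|\Sigma_i\|\le d\max_j\theta_{ij}$, so bounded means give the rate $1/n+1/p$. We have proved matching lower bounds only for the normal family.

\appendix

\section{Proof of Lemma \ref{lem:T}}\label{app:T}

Put $s=\max_is_i$ and $L=(n\sum_i\lambda_i^2)^{1/2}$, so that $np\rho=s+L+\sum_i\omega_i$. For a random variable $X$, write $\|X\|_4=(EX^4)^{1/4}$.

We use two standard facts about Vapnik--Chervonenkis (VC) classes; see \citet[Sections 2.2 and 2.6]{vw}. First, as $f$ ranges over a $d$-dimensional vector space of functions, the sets $\{f\le0\}$ have VC dimension at most $d$. Second, let $\mathcal A$ be a class of subsets of $\{1,\ldots,n\}$ of VC dimension at most $6$, let $\varsigma_i$ be independent random signs, and suppose that $\sum_ia_i^2\le w$ and $0<v\le w$. Then
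\begin{equation}\label{eq:dudley}
\Big\|\max\Big\{\Big|\sum_{i\in A}\varsigma_ia_i\Big|:A\in\mathcal A\cup\{\emptyset\},\ \sum_{i\in A}a_i^2\le v\Big\}\Big\|_4\le C\sqrt{v\log(ew/v)} .
\end{equation}
This is the chaining inequality of their Corollary 2.2.5, applied with the bound $(C\sqrt w/\delta)^C$ on the $\delta$-covering numbers from their Theorem 2.6.4.

Our first lemma writes the weights $\beta_i$ as averages of indicators, using a Gaussian representation of radial functions in the spirit of \citet{sch}.

\begin{lemma}\label{lem:max}
If $\eta_1,\ldots,\eta_n$ are independent and centered, and $q\in\{1,2\}$, then
\[
E\sup_\mu\Big|\sum_i\beta_i^q\eta_i\Big|\le C\Big(\sum_iE\eta_i^2\Big)^{1/2},\qquad
E\sup_\mu\frac1B\Big(\sum_i\beta_i^q\eta_i\Big)^4\le C\sum_iE\eta_i^4 .
\]
\end{lemma}

\begin{proof}
We first show that, for $\mathcal A$ as above,
\begin{equation}\label{eq:vc}
E\max_{A\in\mathcal A}\Big|\sum_{i\in A}\eta_i\Big|\le C\Big(\sum_iE\eta_i^2\Big)^{1/2},\qquad
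E\max_{\emptyset\ne A\in\mathcal A}\frac1{|A|}\Big(\sum_{i\in A}\eta_i\Big)^4\le C\sum_iE\eta_i^4 .
\end{equation}
By symmetrization and conditioning, it suffices to take $\eta_i=\varsigma_ia_i$ with fixed $a_1\ge\cdots\ge a_n\ge0$. The first bound is then \eqref{eq:dudley} with $v=w$.

For the second, put $c_h=2^{h/4}a_{2^h}$, so that $\sum_hc_h^4\le2\sum_ia_i^4$. For $l\ge0$, let $N_l$ be $2^{-l/4}$ times the maximum of $|\sum_{i\in A}\varsigma_ia_i|$ over $A\in\mathcal A\cup\{\emptyset\}$ with $|A|\le2^l$. Apply \eqref{eq:dudley} to each block $2^h\le i<2^{h+1}$, with $w=2^ha_{2^h}^2$ and $v=2^{\min(h,l)}a_{2^h}^2$. This gives
\[
\|N_l\|_4\le C\sum_hc_h\,2^{-|h-l|/4}\sqrt{1+|h-l|}.
\]
Young's convolution inequality yields $\sum_lEN_l^4\le C\sum_hc_h^4$. The second maximum in \eqref{eq:vc} is at most $2\sum_lN_l^4$, so \eqref{eq:vc} follows.

Now let $\Gamma$ be a $4\times p$ standard Gaussian matrix and let $\chi\sim\chi_2^2$, independent of each other and of the $\eta_i$. Denote expectation over $(\Gamma,\chi)$ by $E'$. For $0<t\le1$, set
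\[
A_{t,\mu}=\{i:\ t\|\Gamma(\theta_i-\mu)\|^2\le s_i\chi\}.
\]
Fix $t$, $\Gamma$, and $\chi$. As $\mu$ varies, the defining functions of $i$ lie in the span of $t\|\Gamma\theta_i\|^2-s_i\chi$, the four coordinates of $\Gamma\theta_i$, and $1$. These sets therefore form a class of VC dimension at most $6$. The Laplace transform of $\chi_4^2$ gives
\[
\pi_i(t):=E'\mathbf 1\{i\in A_{t,\mu}\}=\big(1+t\|\theta_i-\mu\|^2/s_i\big)^{-2},
\]
and so
\[
\pi_i(1)=\beta_i^2,\qquad\int_0^1\pi_i(t)\,dt=\beta_i,\qquad E'|A_{t,\mu}|\le B/t^2 .
\]
Averaging the first bound in \eqref{eq:vc} proves the first assertion. Let $Q_t$ be the second maximum in \eqref{eq:vc} for the class $\{A_{t,\mu}\}_\mu$. By H\"older's inequality,
\[
\Big|\sum_i\pi_i(t)\eta_i\Big|\le E'\big(Q_t|A_{t,\mu}|\big)^{1/4}\le t^{-1/2}B^{1/4}(E'Q_t)^{1/4}.
\]
For $q=2$, take $t=1$. For $q=1$, integrate over $t$ and apply Minkowski's inequality, noting that $t^{-1/2}$ is integrable.
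\end{proof}

The next lemma is a variant of known bounds for heavy-tailed Gram matrices. The successive removal of coordinates follows \citet{glpt}, and the sparsification follows \citet{tik}; see also \citet{az}. We include a proof because we need a bound in expectation for vectors that are not identically distributed.

\begin{lemma}\label{lem:gram}
$ET_1\le C\big(E\max_i\|\eps_i\|^2+L\big)$.
\end{lemma}

\begin{proof}
The variable $T_1$ is the norm of the Gram matrix $(\ip{\eps_i}{\eps_k})$. For a partition $(I,J)$ of the indices, let $M=(\ip{\eps_i}{\eps_k})_{i\in I,k\in J}$. The off-diagonal part of the Gram matrix is four times the average of these blocks, padded with zeros, over all ordered partitions. Since $ET_1<\infty$, it suffices to prove for each partition that
\begin{equation}\label{eq:block}
E\|M\|\le C\sqrt{L\,ET_1}.
\end{equation}
Let $F=\sum_{i,k}M_{ik}^4$. Given $(\eps_k)_{k\in J}$, its mean is at most $L^2\max_{k\in J}\|\eps_k\|^4$. Hence $EF^{1/4}\le\sqrt{L\,ET_1}$.

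\emph{Sparse vectors.} For $1\le m\le n$, let $\mathcal Z_m$ consist of the $z\in\bR^J$ with $\|z\|\le14$ and at most $m/6$ nonzero entries. By the volume bound, it has a net $\mathcal N_m\subset\mathcal Z_m$ of radius $\sqrt{m/n}/30$ with
\[
|\mathcal N_m|\le(6en/m)^{m/6}\big(C\sqrt{n/m}\big)^{m/6}\le C^m(n/m)^{m/4}.
\]
Put $t_m=\sqrt{L/m}\,(m/n)^{1/8}$. For a fixed unit vector $u$ and $h>0$, the expected number of $i\in I$ with $|\ip{\eps_i}u|>ht_m$ is at most $h^{-4}m\sqrt{m/n}$. By Chernoff's bound, this number reaches $m/2$ with probability at most $(2eh^{-4}\sqrt{m/n})^{m/2}$.

Apply this, conditionally on $(\eps_k)_{k\in J}$, to the directions of the vectors $\sum_kz'_k\eps_k$ with $z'\in\mathcal N_m$. These vectors have norm at most $14\sqrt{T_1}$. Since $\mathcal N_m=\{0\}$ for $m<6$, the total exceptional probability is at most $\sum_{m\ge6}(C/h^2)^m$. Thus there is a random variable $K$ with $EK^2\le C$ such that, for all $m$ and all $z'\in\mathcal N_m$,
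\begin{equation}\label{eq:net}
\#\{i\in I:|(Mz')_i|>Kt_m\sqrt{T_1}\}<m/2 .
\end{equation}
We may choose $K$ so that the same holds with $I$ and $J$ interchanged.

\emph{One removal.} Fix the data and unit vectors $x\in\bR^I$ and $y\in\bR^J$. Let $x^*(t)$ be the $\lceil t\rceil$th largest of the $|x_i|$, or zero if there is none, and define $y^*$ likewise. Suppose that $A\subset I$ and $A'\subset J$ are nonempty, with $m=|A|\ge|A'|$. Put $a=y^*(m/48)$.

Form a random vector $z$ from the restriction $y_{A'}$ as follows. Keep the entries larger than $a$ in modulus. Independently multiply each other entry by $48$ with probability $1/48$, and by zero otherwise. The expected support size is at most $m/24$, and the expected squared norm is at most $48$. The expectation of $\sum_{i\in A}(M(z-y_{A'}))_i^2$ is at most $48a^2\sum_{A\times A'}M_{ik}^2\le48a^2m\sqrt F$. By Markov's inequality, some realization satisfies
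\[
z\in\mathcal Z_m,\qquad\sum_{i\in A}(M(z-y_{A'}))_i^2\le192\,a^2m\sqrt F .
\]
Let $z'$ be the nearest point of $\mathcal N_m$ to $z$. Let $A_0$ consist of those $i\in A$ that are not counted in \eqref{eq:net} and satisfy $|x_i|\le x^*(m/4)$. Then $|A_0|>m/4$. Write $y_{A'}=(y_{A'}-z)+z'+(z-z')$ and use $x^*(m/4)\le2/\sqrt m$ to obtain
\begin{equation}\label{eq:step}
|x_{A_0}^\top My_{A'}|\le Cm\,x^*\Big(\frac m{48}\Big)y^*\Big(\frac m{48}\Big)F^{1/4}+2K\sqrt{LT_1}\Big(\frac mn\Big)^{1/8}+\frac{\|M\|}{30}\sqrt{\frac mn}.
\end{equation}

\emph{Summation.} Start from $(A,A')=(I,J)$, and remove such a set from the larger side until one side is empty. Then $|x^\top My|$ is at most the sum of the bounds \eqref{eq:step}. Each removal multiplies the size of the side concerned by at most $3/4$. Summing over the steps, we therefore have
\[
\sum(m/n)^{1/8}\le C,\qquad\sum\sqrt{m/n}\le2/(1-\sqrt{3/4})<15.
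\]
Moreover, each dyadic range of $m$ occurs at most six times. As $x^*$ and $y^*$ are nonincreasing with unit norm in $L^2(0,\infty)$, the Cauchy--Schwarz inequality gives $\sum m\,x^*(m/48)y^*(m/48)\le C$. Taking the supremum over $x$ and $y$, we get
\[
\|M\|\le CF^{1/4}+CK\sqrt{LT_1}+\|M\|/2,
\]
and \eqref{eq:block} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:T}]
We have $\big(\sum_iE(\zeta_i^2+\xi_i^2)\big)^{1/2}\le(s\sum_i\omega_i)^{1/2}\le np\rho$. Lemma \ref{lem:max} therefore bounds $ET_3$, the case $q=0$ being immediate. Since $\max_i\|\eps_i\|^2\le s+(\sum_i\zeta_i^2)^{1/2}$, Lemma \ref{lem:gram} bounds $ET_1$.

For the other two terms, put $d_{ik}=\|\theta_i-\theta_k\|$ and $\eta_{ik}=\ip{\eps_i}{\theta_i-\theta_k}/d_{ik}$, with $\eta_{ik}=0$ if $d_{ik}=0$. For fixed $k$, the $\eta_{ik}$ are independent and centered, and $E\eta_{ik}^4\le\lambda_i^2$.

\emph{The term $T_2$.} Given $\mu$, let $\theta_k$ be a mean nearest to it. Then $\|\theta_k-\mu\|^2\le D_i$ and $d_{ik}^2\le4D_i$ for every $i$. From $g_i=d_{ik}\eta_{ik}+\ip{\eps_i}{\theta_k-\mu}$ we get
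\[
T_2\le\sum_i\frac{\zeta_i^2+\xi_i^2}{s_i}+8\max_k\sum_i\eta_{ik}^2+2T_1 .
\]
Each of the $n$ sums $\sum_i\eta_{ik}^2$ has mean at most $L$ and variance at most $L^2/n$. Their maximum thus has mean at most $2L$, and $ET_2\le Cnp\rho$.

\emph{The term $T_4$.} Fix $q\in\{1,2\}$, and let $X_k=\sum_i\beta_i^qd_{ik}\eta_{ik}$. By the definition of $\mu^+$ and Jensen's inequality,
\[
\Big(\sum_i\beta_i^q\ip{\eps_i}{\theta_i-\mu^+}\Big)^4=\Big(\sum_k\frac{\beta_k^2}BX_k\Big)^4\le\sum_k\frac{\beta_k^2X_k^4}B .
\]
We claim that, for each $k$,
\begin{equation}\label{eq:claim}
E\sup_\mu\frac{\beta_k^2X_k^4}B\le Cs^2\sum_i\lambda_i^2 .
\end{equation}
Summing over $k$ then gives $ET_4\le C\sqrt{sL}\le Cnp\rho$, as required.

To prove \eqref{eq:claim}, let $r_l=2^l\sqrt{s_k}$ for $l\ge0$. Given $\mu$, let $l$ be the least index with $\|\mu-\theta_k\|\le r_l$. Then
\begin{equation}\label{eq:betak}
\beta_k\le4^{1-l},\qquad\beta_k^2r_l^4\le16s^2 .
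\end{equation}
Split $X_k=X'+X''$, where $X'$ contains the terms with $d_{ik}\le4r_l$.

For $X'$, define the shells $I_0=\{i:d_{ik}\le4r_0\}$ and $I_h=\{i:4r_{h-1}<d_{ik}\le4r_h\}$ for $h\ge1$. Let
\[
W_h=\sup_\mu B^{-1/4}\Big|\sum_{i\in I_h}\beta_i^q\frac{d_{ik}}{4r_h}\eta_{ik}\Big|.
\]
The shells are disjoint, so Lemma \ref{lem:max} gives $\sum_hEW_h^4\le C\sum_i\lambda_i^2$. Also $|X'|\le8r_lB^{1/4}\max_hW_h$. By \eqref{eq:betak}, the bound \eqref{eq:claim} holds for $X'$.

For $X''$, let $F_l=\{i:d_{ik}>4r_l\}$, which we may suppose nonempty. For $i\in F_l$ and $\|\mu-\theta_k\|\le r_l$, define vectors in $\bR^{p+1}$ by
\[
u_i=\frac{\sqrt2}{D_i(\theta_k)}\big(2r_l(\theta_i-\theta_k),\,-r_l^2\big),\qquad
v=\frac1{\sqrt2}\Big(\frac{\mu-\theta_k}{r_l},\,\frac{\|\mu-\theta_k\|^2}{r_l^2}\Big).
\]
Then $\|u_i\|\le3/4$, $\|v\|\le1$, and
\[
\beta_i(\mu)=\frac{\beta_i(\theta_k)}{1-\ip{u_i}v}.
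\]
In particular, $B(\mu)\ge B_l/4$, where $B_l=\sum_{i\in F_l}\beta_i(\theta_k)^2$. Put $a_i=\beta_i(\theta_k)^qd_{ik}$, and note that $a_i^2\le s\beta_i(\theta_k)$. Expanding $(1-\ip{u_i}v)^{-q}$ in a power series gives a bound that is free of $\mu$:
\[
|X''|\le U_l:=\sum_{m\ge0}(m+1)\Big\|\sum_{i\in F_l}a_i\eta_{ik}\,u_i^{\otimes m}\Big\|,
\]
where tensors carry the Euclidean norm. For independent centered vectors $Z_i$, expansion of the fourth power shows that $E\|\sum_iZ_i\|^4\le3\big(\sum_i(E\|Z_i\|^4)^{1/2}\big)^2$. Since $\sum_m(m+1)(3/4)^m<\infty$, it follows that
\[
EU_l^4\le C\Big(\sum_{i\in F_l}a_i^2\lambda_i\Big)^2\le Cs^2B_l\sum_i\lambda_i^2 .
\]
By \eqref{eq:betak},
\[
E\sup_\mu\frac{\beta_k^2(X'')^4}B\le\sum_{l:\,F_l\neq\emptyset}16^{1-l}\,\frac{4EU_l^4}{B_l}\le Cs^2\sum_i\lambda_i^2 .
\]
This proves \eqref{eq:claim}, and with it the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

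\begin{proof}[Proof of \eqref{eq:low2}]
Give the $\theta_i$ independent $N(0,\Sigma_i)$ priors. Then the vectors $Z_i=\theta_i-Y_i/2\sim N(0,\Sigma_i/2)$ are independent of the data. The Bayes rule $Y_i/2$ belongs to $\Lambda$, with $b_i\equiv1/2$ and $\mu=0$. Let $G$ be the expected excess of its loss over $\min_\Lambda\ell$. Every estimator has Bayes regret at least $G$.

We bound $G$ from below in two ways. Both use the fact that if $t$ is the point of $[-h,h]$ nearest to $z$, then $z^2-(z-t)^2\ge\min(z^2,h^2)$.

First keep $b_i\equiv1/2$, so that the errors are $\mu/2-Z_i$. Optimize each $\mu_j$ over $[-|Y_{11}|,|Y_{11}|]$. With $\bar Z_j=n^{-1}\sum_iZ_{ij}\sim N(0,1/(2n))$, this gives
\begin{equation}\label{eq:G1}
G\ge\frac1p\sum_jE\min(\bar Z_j^2,Y_{11}^2/4)\ge\frac cn .
\end{equation}
Next keep $\mu=0$, so that the errors are $(1/2-b_i)Y_i-Z_i$. Optimizing each $b_i$ gives
\[
G\ge\frac1{np}\sum_iE\min\Big(\frac{\ip{Z_i}{Y_i}^2}{\|Y_i\|^2},\frac{\|Y_i\|^2}4\Big).
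\]
Let $t_i=\tr\Sigma_i^2$ and $Q_i=Y_i^\top\Sigma_iY_i$. Since $Y_i\sim N(0,2\Sigma_i)$, we have $EQ_i=2t_i$ and $EQ_i^2\le3(EQ_i)^2$. The Paley--Zygmund inequality gives $P(Q_i\ge t_i)\ge1/12$, and Markov's inequality gives $P(\|Y_i\|^2>48p)\le1/24$. Hence, with probability at least $1/24$, both $Q_i\ge t_i$ and $\|Y_i\|^2\le48p$.

On this event, $\|Y_i\|^2\ge Q_i/\|\Sigma_i\|\ge t_i/p$. Moreover, given $Y_i$, the centered normal variable $\ip{Z_i}{Y_i}/\|Y_i\|$ has variance at least $t_i/(96p)$. Therefore
\begin{equation}\label{eq:G2}
G\ge\frac c{np^2}\sum_i\tr\Sigma_i^2 .
\end{equation}

It remains to restrict the prior to $\mathcal T_K$. This set is closed and convex, so by projection we may assume that $\hat\theta$ takes its values there. The variable $U=(np)^{-1}\sum_{i,j}\theta_{ij}^4$ has mean $3$ and variance at most $96/n$. If $U>K\ge6$, then
\[
\ell(\hat\theta)\le4\sqrt U\le16K^{-3/2}(U-3)^2 .
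\]
The event $\{U>K\}$ thus contributes at most $CK^{-3/2}/n$ to the Bayes regret. By \eqref{eq:G1}, this is at most $G/2$ for a large absolute constant $K$. Hence $\mathfrak M(\mathcal T_K)\ge G/2$. Now \eqref{eq:low2} follows from \eqref{eq:G1}, \eqref{eq:G2}, and $\tr\Sigma_i^2\ge p$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:low1}]
The term $1/n$ is supplied by \eqref{eq:low2}. For the other term, let $v_i$ be a unit leading eigenvector of $\Sigma_i$, and use independent priors $\theta_i\sim N(tv_i,A\Sigma_i)$. The Bayes risk is $A/(1+A)$ for every $t$.

With $\mu=0$, the smallest squared error for the $i$th vector is the squared distance from $\eps_i$ to the segment $[0,Y_i]$. It is at most $\|\eps_i\|^2$, and it converges to $\|\eps_i\|^2-\ip{\eps_i}{v_i}_+^2$ as $t\to\infty$. This limit has mean $p-\|\Sigma_i\|/2$. By dominated convergence,
\[
\mathfrak M(\bR^{n\times p})\ge\frac A{1+A}-1+\frac1{2np}\sum_i\|\Sigma_i\| .
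\]
Letting $A\to\infty$ finishes the proof.
\end{proof}

\end{document}
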